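# Warning by Action in Strategic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao axiomatized the duty to warn by a modality that leaves the warning itself outside the game. This paper keeps their games and adds the modality "one coalition knew how a second coalition could have warned a third", where the warning is an action that the third coalition observes. For any finite set of at least three agents, validity in the resulting propositional logic is many-one equivalent to validity in full second-order logic. It is $\Pi^1_2$-complete over countable games and $\Pi^0_1$-complete over finite games. If games are restricted only by their number of actions, then the logic is recursively axiomatizable exactly when this number has a finite bound, and in that case it is decidable.

## 1 Introduction

On December 6, 1917, the French cargo ship *Mont-Blanc* collided with another vessel in Halifax Harbour and caught fire. People gathered on the waterfront to watch. Very few of them knew that the ship was loaded with explosives. About twenty minutes later it blew up, killing nearly two thousand people [8]. There was a signal for a dangerous cargo, a red flag, but the *Mont-Blanc* was not flying it. In wartime, such a flag could also tell the enemy what a ship carried.

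On a common account, a coalition is to blame for an outcome if the outcome occurred and the coalition knew how to prevent it. Naumov and Tao axiomatized this notion for games with perfect [13] and imperfect [12] information. Building on their logic of second-order know-how [11], they then separated the coalition that knows from the coalition that acts [14]. Their *duty to warn* modality $\mathsf B^D_C\varphi$ says that $\varphi$ is true and $C$ knew an action by which $D$ could have prevented it. In a simplified account of the Halifax disaster, the ship's crew knew that the townspeople could save themselves by fleeing:
$$\mathsf B^{\text{town}}_{\text{ship}}(\text{“lives are lost”}).$$

This formula does not say that the ship could have passed its knowledge on. The flag shows two reasons why that is a separate question. First, a warning is one of the sender's actions, so it may have other consequences, and the supply of distinct warnings may be limited. Second, a warning works only through a convention that tells the receiver how to respond, as in the signalling games of Lewis [10]. The convention is often the responsibility of a third party, such as a port authority.

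We write $\mathsf W^{C,D}_E\varphi$ if *$\varphi$ is true and coalition $E$ knew a procedure by which $C$ could have warned $D$ so as to prevent $\varphi$*. In such a procedure, $C$ acts on its own knowledge. Coalition $D$ then acts on its own knowledge and on the observed action of $C$. The claim that the port knew a procedure that would have saved the town is
$$\mathsf W^{\text{ship},\text{town}}_{\text{port}}(\text{“lives are lost”}).$$

One might expect this modality to have a complete axiomatization too. Acting on the knowledge of another coalition is axiomatized in [11, 14]. Acting after observing the move of another coalition is axiomatized by Naumov and Yuan [15], whose observer must have a reply to every move. The new feature here is that the observed move is chosen in order to inform the observer.

We show that no axiomatization exists, and we determine the exact degree of unsolvability. For any finite set of at least three agents, the results are as follows.

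| Class of games | Validity problem |
|---|---|
| a fixed finite bound on the number of actions | decidable (Theorem 5) |
| finite games | $\Pi^0_1$-complete (Theorem 1) |
| countable games | $\Pi^1_2$-complete (Theorem 4) |
| all games | equivalent to full second-order validity (Theorem 3) |

Over all games, even effective rules with infinitely many premises do not give completeness, and one formula is valid if and only if the continuum hypothesis holds. Among restrictions on the number of actions, only a finite bound restores axiomatizability (Theorem 6). With five agents, axiomatizability fails even if the senders' actions have no effect on the outcome (Theorem 2). All our lower bounds use a sending coalition with two members.

The closest negative result for strategic reasoning is due to Pshenitsyn [16], who shows that satisfiability in Strategy Logic over countable structures is equivalent to second-order arithmetic. That logic also becomes decidable when the number of actions is bounded [9]. However, it has variables for strategies, and the proof in [16] uses the same strategy in several subformulae. Our language cannot name an action or a strategy, and it has no temporal operators. Logics that quantify over public announcements are undecidable [1], but there an announcement changes the model in which nested formulae are evaluated. Thomason [18] reduced second-order logic to modal consequence over frames, which quantifies over all valuations.

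Two ideas behind our lower bounds come from predicate logic. Hodges [7] observed that a move can serve as a signal in independence-friendly logic, and Barbero, Hella, and Rönnholm [2] showed that signalling alone gives that logic the power of existential second-order logic. The reduction of second-order validity to the validity of existential sentences goes back to Hintikka [6]; see also [19]. In those settings, variables, equality, and a relational structure are given. Our main task is to obtain all three from propositional statements about who knew how to do what.

Section 2 defines the language, and Section 3 relates it to that of [14]. Section 4 contains the main construction. Sections 5 and 6 derive the lower bounds from it. Section 7 proves decidability for bounded sets of actions, and Section 8 concludes.

## 2 Syntax and Semantics

Fix a countably infinite set of propositional variables and a finite set $\mathcal A$ of agents that contains three distinct agents $a,b,c$. Coalitions are subsets of $\mathcal A$, and we omit braces around singletons. Formulae are given by the grammar
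$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_E\varphi\mid\mathsf B^D_E\varphi\mid\mathsf W^{C,D}_E\varphi,$$
where $C,D,E$ are coalitions and, in the last case, $C\cap D=\varnothing$. The other connectives are the usual abbreviations, and $\overline{\mathsf K}_E$ stands for $\neg\mathsf K_E\neg$. The games are those of [14].

**Definition 1.** A *game* $(I,\{\sim_i\}_{i\in\mathcal A},\Delta,\Omega,P,\pi)$ consists of

1. a set $I$ of states, with an equivalence relation $\sim_i$ for each agent $i$;
2. a set $\Delta$ of actions and a set $\Omega$ of outcomes;
3. a set $P\subseteq I\times\Delta^{\mathcal A}\times\Omega$ of plays, such that every pair in $I\times\Delta^{\mathcal A}$ extends to a play;
4. a set $\pi(p)\subseteq P$ for each propositional variable $p$.

We take $I$ and $\Delta$ to be nonempty, since otherwise there are no plays. A game is *finite* or *countable* if $I$, $\Delta$, and $\Omega$ are. The relation $\sim_E$ is the intersection of the relations $\sim_i$ for $i\in E$, and $[\alpha]_E$ is the class of $\alpha$ under it. In particular, $[\alpha]_\varnothing=I$. A play $(\alpha,\delta,\omega)$ *starts in* state $\alpha$. It *follows* a profile $s\in\Delta^D$ if $\delta|_D=s$.

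**Definition 2.** A *procedure from $C$ to $D$* is a pair of functions $m:I\to\Delta^C$ and $r:I\times\Delta^C\to\Delta^D$ such that $m(\alpha)$ depends only on $[\alpha]_C$ and the function $r(\alpha,\cdot)$ depends only on $[\alpha]_D$. A play $(\alpha,\delta,\omega)$ *follows* the procedure if
$$\delta|_C=m(\alpha)\quad\text{and}\quad\delta|_D=r(\alpha,m(\alpha)).$$

Functions that satisfy the two dependence conditions on a subset of $I$ always extend to a procedure. We use this fact without comment.

**Definition 3.** Truth at a play $(\alpha,\delta,\omega)$ is defined with the usual Boolean clauses and the following ones.

1. $p$ is true if the play belongs to $\pi(p)$.
2. $\mathsf K_E\varphi$ is true if $\varphi$ is true at every play that starts in $[\alpha]_E$.
3. $\mathsf B^D_E\varphi$ is true if $\varphi$ is true and, for some $s\in\Delta^D$, formula $\varphi$ is false at every play that starts in $[\alpha]_E$ and follows $s$.
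4. $\mathsf W^{C,D}_E\varphi$ is true if $\varphi$ is true and, for some procedure from $C$ to $D$, formula $\varphi$ is false at every play that starts in $[\alpha]_E$ and follows the procedure.

Only item 4 is new. A formula is *valid* in a class of games if it is true at all their plays. The logic of the class is *recursively axiomatizable* if the set of these formulae is recursively enumerable.

For a toy version of the Halifax example, take two states, in which the burning cargo is explosive or ordinary. Only the ship can distinguish them. The ship raises the flag or keeps it down, and the town flees or comes to help. Let $p$, "lives are lost", be true if the town helps an explosive ship or flees from an ordinary one. Then $\mathsf W^{\text{ship},\text{town}}_{\text{port}}p$ holds whenever $p$ does. The procedure is to raise the flag exactly when the cargo is explosive, and to flee exactly when the flag is raised.

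Now suppose that raising the flag always draws an enemy attack and thus makes $p$ true. The ship still knows a joint action that prevents $p$, so $\mathsf B^{\{\text{ship},\text{town}\}}_{\text{ship}}p$ holds whenever $p$ does. But $\mathsf W^{\text{ship},\text{town}}_{\text{port}}p$ is false. A successful procedure would keep the flag down in both states, and the town would then act in the same way in both.

## 3 Basic Properties

It is convenient to speak of ensuring a formula rather than preventing it. Define
$$\mathsf H^D_E\varphi:=\mathsf K_E\varphi\vee\overline{\mathsf K}_E\mathsf B^D_E\neg\varphi,\qquad
\mathsf S^{C,D}_E\varphi:=\mathsf K_E\varphi\vee\overline{\mathsf K}_E\mathsf W^{C,D}_E\neg\varphi.$$
A profile or a procedure *ensures* $\varphi$ on a set of states if $\varphi$ is true at every play that starts in this set and follows it.

**Lemma 1.** *At a play that starts in $\alpha$, formula $\mathsf H^D_E\varphi$ is true iff some profile of $D$ ensures $\varphi$ on $[\alpha]_E$. Formula $\mathsf S^{C,D}_E\varphi$ is true iff some procedure from $C$ to $D$ ensures $\varphi$ on $[\alpha]_E$.*

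*Proof.* If $\mathsf K_E\varphi$ is true, then both sides of each equivalence hold. Otherwise, $\neg\varphi$ is true at some play that starts in $[\alpha]_E$. At any such play, $\mathsf B^D_E\neg\varphi$ is true iff the required profile exists, and $\mathsf W^{C,D}_E\neg\varphi$ is true iff the required procedure exists. ∎

Call agent $i$ a *speaker* in a game if changing the action of $i$ turns every play into a play and preserves membership in every set $\pi(p)$. The next lemma shows that the language of [14] expresses $\mathsf W$ when warnings have no side effects and are plentiful.

**Lemma 2.** *If all members of $C$ are speakers and $\sim_C$ has at most $|\Delta^C|$ classes, then the following formula is true at every play:*
$$\mathsf W^{C,D}_E\varphi\leftrightarrow\big(\varphi\wedge\mathsf K_E\mathsf H^D_{C\cup D\cup E}\neg\varphi\big).$$

*Proof.* By induction on formulae, changing the action of a speaker changes no truth values. Consider a play that starts in $\alpha$.

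$(\Rightarrow)$ Let $(m,r)$ ensure $\neg\varphi$ on $[\alpha]_E$, and let $\beta\in[\alpha]_E$. The procedure prescribes the same profile of $D$ throughout $[\beta]_{C\cup D\cup E}$. This profile ensures $\neg\varphi$ there, because the actions of $C$ do not matter.

$(\Leftarrow)$ For each class of $\sim_{C\cup D\cup E}$ inside $[\alpha]_E$, fix a profile of $D$ that ensures $\neg\varphi$ on it. Let $m$ assign distinct profiles to distinct classes of $\sim_C$. For $\beta\in[\alpha]_E$, the class $[\beta]_{C\cup D\cup E}$ is determined by $m(\beta)$ and $[\beta]_D$. Hence $r$ can return the profile fixed for this class. ∎

*Remark.* The system in the arXiv version of [14] needs one more axiom, $\neg\mathsf B^D_C\top$, whose analogue appears in [12]. This formula is valid by item 3 of Definition 1. It is not derivable, because the axioms and rules of [14] remain sound when some profiles have no outcome. With the axiom added, the main existence lemma of [14], applied with $\varphi=\top$ and $C=D=\mathcal A$, shows that the canonical game satisfies item 3. Nothing below depends on this remark.

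## 4 Specifications

Suppose that agents $a$ and $b$ warn an agent $c$ who knows nothing about the state. The response of $c$ is a function on $\Delta\times\Delta$. If the actions of $c$ come in finitely many colours, then the response colours the cells of a table whose rows are actions of $a$ and whose columns are actions of $b$. Thus a convention determines a relational structure. We construct formulae saying that this structure can be chosen to satisfy given constraints.

We use *row variables* $x,x',\dots$ and *column variables* $y,y',\dots$. For a binary relation symbol $R$, the *basic formulae* have the forms
$$R(x,y),\quad\neg R(x,y),\quad\exists y\,R(x,y),\quad\exists x\,R(x,y),\quad\exists x\exists y\,R(x,y),\quad x=x',\quad y=y'.$$
A *clause* is a finite disjunction of basic formulae. It *holds* under an interpretation of the symbols as subsets of $\Delta\times\Delta$ if it is true for all values of its free variables in $\Delta$.

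**Definition 4.** A *specification* consists of a finite set $\mathcal R$ of binary relation symbols, a possibly empty list of distinct *input symbols* $G_1,\dots,G_n\in\mathcal R$, and a nonempty finite set of *alternatives*. Each alternative is a nonempty finite set of clauses.

An *input* on a set $\Delta$ is a list of functions $g_1,\dots,g_n:\Delta\to\Delta$. A *solution* for this input is an interpretation of $\mathcal R$ in which each $G_i$ contains the graph of $g_i$ and all clauses of some alternative hold. The specification is *solvable on* $\Delta$ if every input on $\Delta$ has a solution.

Fix a specification $\mathcal S$. Let $E=\{b\}$ if it has input symbols, and $E=\varnothing$ otherwise. A *colour* is a subset of $\mathcal R$. The *tasks* of an alternative are its clauses and all the input symbols. The tasks of $\mathcal S$ are those of its alternatives.

Take distinct propositional variables $p_z$ for each row or column variable $z$ of $\mathcal S$, $q_\lambda$ for each colour $\lambda$, $e_i$ for each $i\le n$, and $o_t$ for each task $t$. Put
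$$\rho_R=\bigvee_{\lambda\ni R}q_\lambda,\qquad\rho_{\neg R}=\bigvee_{\lambda\not\ni R}q_\lambda,\qquad
\sigma_t=\mathsf K_ao_t\wedge\bigwedge_{t'\ne t}\neg\mathsf K_ao_{t'}.$$
Translate basic formulae and input symbols as follows:
$$\begin{aligned}
R(x,y)^*&=p_x\wedge p_y\wedge\rho_R, &(\neg R(x,y))^*&=p_x\wedge p_y\wedge\rho_{\neg R},\\
(\exists y\,R(x,y))^*&=p_x\wedge\rho_R, &(\exists x\,R(x,y))^*&=p_y\wedge\rho_R,\\
(x=x')^*&=p_x\wedge p_{x'}, &(y=y')^*&=p_y\wedge p_{y'},\\
(\exists x\exists y\,R(x,y))^*&=\rho_R, &G_i^*&=e_i\wedge\rho_{G_i}.
\end{aligned}$$
The translation of a clause is the disjunction of the translations of its basic formulae.

**Definition 5.** Let
$$\eta=\bigwedge_x\mathsf K_E\mathsf H^a_ap_x\ \wedge\ \bigwedge_y\mathsf K_E\mathsf H^b_ap_y\ \wedge\ \bigwedge_\lambda\mathsf H^c_Eq_\lambda\ \wedge\ \bigwedge_{i\le n}\mathsf S^{a,b}_Ee_i.$$
For an alternative $A$, let $\gamma_A$ be the conjunction of the formulae $\sigma_t\to t^*$ over all tasks $t$ of $A$. The *formula of* $\mathcal S$ is
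$$\varphi_{\mathcal S}\ =\ \eta\to\bigvee_A\mathsf S^{\{a,b\},c}_E\,\gamma_A.$$

Informally, the value of $x$ is an action that $a$ knows to ensure $p_x$. Two variables are equal when one action serves both purposes. The senders choose which disjunct of a clause to demonstrate, but they must actually perform the corresponding actions. Thus they cannot misreport the cell that they ask $c$ to colour. The last conjunct of $\eta$ supplies the input functions as the responses of $b$ in other procedures.

**Lemma 3.** *If $\mathcal S$ is solvable on $\Delta$, then $\varphi_{\mathcal S}$ is valid in all games with action set $\Delta$.*

*Proof.* Suppose that $\eta$ is true at a play that starts in $\alpha$, and let $Z=[\alpha]_E$. Every state starts some play. Hence Lemma 1 allows the following choices.

1. For each class of $\sim_a$ that meets $Z$, choose an assignment $v$ of actions to the variables of $\mathcal S$ such that, on this class, action $v(x)$ of $a$ ensures $p_x$ and action $v(y)$ of $b$ ensures $p_y$.
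2. For each colour $\lambda$, choose an action $s_\lambda$ of $c$ that ensures $q_\lambda$ on $Z$.
3. For each $i\le n$, choose a procedure $(m_i,r_i)$ from $a$ to $b$ that ensures $e_i$ on $Z$.

Put $g_i=r_i(\alpha,\cdot)$. If $n>0$, then $Z=[\alpha]_b$, and so
$$r_i(\beta,\cdot)=g_i\quad\text{for all }\beta\in Z.\tag{1}$$
Take a solution for the input $g_1,\dots,g_n$, and an alternative $A$ whose clauses hold in it. We define a procedure from $\{a,b\}$ to $c$ that ensures $\gamma_A$ on $Z$.

Agent $c$ answers the pair $(u,w)$ with $s_\lambda$, where $\lambda=\{R\in\mathcal R\mid(u,w)\in R\}$. On $Z$, this answer ensures $\rho_R$ if $(u,w)\in R$, and it ensures $\rho_{\neg R}$ otherwise.

The senders play one pair $(u,w)$ on each class of $\sim_a$ that meets $Z$. The formulae $\sigma_t$ are mutually exclusive, and each has a constant truth value on the plays that start in this class.

**Case I:** $\sigma_t$ is false for all tasks $t$ of $A$. Then $\gamma_A$ is true, and any pair will do.

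**Case II:** $\sigma_t$ is true for a clause $t\in A$. Choose a disjunct $\theta$ of $t$ that is true in the solution under the assignment $v$ of the class.

If $\theta$ contains a relation symbol, let $(u,w)$ be the values of its two arguments. Here we use $v$ for free variables and witnesses for quantified ones. If $\theta$ is $x=x'$, let $u=v(x)=v(x')$ and let $w$ be arbitrary. Treat $y=y'$ symmetrically. By choice 1 and the answer of $c$, each resulting play that starts in $Z$ satisfies $\theta^*$, and hence $\gamma_A$.

**Case III:** $\sigma_t$ is true for $t=G_i$. Let $u$ be the value of $m_i$ on the class, and let $w=g_i(u)$. By (1), each resulting play that starts in $Z$ follows $(m_i,r_i)$, so it satisfies $e_i$. It also satisfies $\rho_{G_i}$, because $(u,w)\in G_i$. Hence it satisfies $\gamma_A$.

Therefore $\mathsf S^{\{a,b\},c}_E\gamma_A$ is true by Lemma 1. ∎

**Lemma 4.** *Suppose that $|\Delta|\ge2^{|\mathcal R|}$ and $\mathcal S$ is not solvable on $\Delta$. Then $\varphi_{\mathcal S}$ is false in a game with action set $\Delta$. This game is finite if $\Delta$ is finite and countable if $\Delta$ is countable.*

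*Proof.* Fix an input $g_1,\dots,g_n$ that has no solution, and a surjection $\mathrm{col}$ from $\Delta$ onto the set of colours.

The states are the triples $(t,v,z)$, where $t$ is a task, $v$ assigns actions to the variables of $\mathcal S$, and $z\in\Delta$. Agent $a$ distinguishes all states, and the other agents distinguish none. There is one outcome, and all triples in $I\times\Delta^{\mathcal A}\times\Omega$ are plays. At the play with state $(t,v,z)$ and profile $\delta$,

- $p_x$ is true iff $\delta(a)=v(x)$, and $p_y$ is true iff $\delta(b)=v(y)$;
- $q_\lambda$ is true iff $\mathrm{col}(\delta(c))=\lambda$;
- $e_i$ is true iff $\delta(a)=z$ and $\delta(b)=g_i(z)$;
- $o_{t'}$ is true iff $t'=t$.

Formula $\eta$ is true everywhere by Lemma 1. In particular, $e_i$ is ensured by the procedure in which $a$ plays $z$ and $b$ answers each action $u$ with $g_i(u)$. Formula $\sigma_t$ is true exactly at the plays whose state has first component $t$.

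Suppose that a procedure $(m,r)$ from $\{a,b\}$ to $c$ ensures some $\gamma_A$ on a class of $\sim_E$. This class is $I$. The response $r$ does not depend on the state, so we write it as $r(u,w)$. Interpret each symbol $R$ as
$$\{(u,w)\mid R\in\mathrm{col}(r(u,w))\}.$$
Consider a play that follows the procedure and in which the senders play $(u,w)$. Exactly one variable $q_\lambda$ is true at it. Hence
$$\rho_R\text{ is true iff }(u,w)\in R,\qquad\rho_{\neg R}\text{ is true iff }(u,w)\notin R.\tag{2}$$

Let $t$ be a clause of $A$, and let $v$ and $z$ be arbitrary. The play that starts in $(t,v,z)$ and follows the procedure satisfies $\theta^*$ for some disjunct $\theta$ of $t$. Let $(u,w)$ be the senders' pair in this play. Then $v$ assigns $u$ to each free row variable of $\theta$ and $w$ to each free column variable. Together with (2), this shows that $\theta$ is true under $v$, with $u$ and $w$ as the witnesses for any quantifiers. Thus all clauses of $A$ hold.

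Similarly, for each $z$, the play that starts in $(G_i,v,z)$ and follows the procedure satisfies $e_i\wedge\rho_{G_i}$. Hence $(z,g_i(z))\in G_i$ by (2).

We have obtained a solution for the input, which is a contradiction. So no such procedure exists, and $\varphi_{\mathcal S}$ is false at every play. ∎

Note the direction of these lemmas: *validity* of the formula corresponds to the *existence* of a structure. This is why they rule out an axiomatization and not only a decision procedure.

## 5 Non-Axiomatizability

A *tile system* is a nonempty finite set $\mathcal T$ with two binary relations $\mathrm{Hor}$ and $\mathrm{Ver}$. A *tiling* of a subset of $\mathbb N^2$ is a map $f$ from this set to $\mathcal T$ such that $(f(i,j),f(i+1,j))\in\mathrm{Hor}$ and $(f(i,j),f(i,j+1))\in\mathrm{Ver}$ whenever these values are defined. By Berger's theorem [3], the set of systems that tile $\mathbb N^2$ is $\Pi^0_1$-complete. By König's lemma, a system tiles $\mathbb N^2$ iff it tiles every finite square.

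Let $\mathcal S(\mathcal T)$ be the specification with symbols $J$, $N$, and $Q_\tau$ for $\tau\in\mathcal T$. It has no input symbols, and its only alternative consists of the following clauses:

- (T1) $\exists y\,J(x,y)$;
- (T2) $\neg J(x,y)\vee\neg J(x',y)\vee x=x'$;
- (T3) $\exists x\,N(x,y)\vee\exists x\,N(x,y')\vee y=y'$;
- (T4) $\neg N(x,y)\vee\neg N(x,y')\vee y=y'$;
- (T5) $\bigvee_\tau Q_\tau(x,y)$;
- (T6) $\neg J(x,y)\vee\neg N(x',y)\vee\neg Q_\tau(x,y')\vee\neg Q_{\tau'}(x',y')$, for $(\tau,\tau')\notin\mathrm{Hor}$;
- (T7) $\neg N(x,y)\vee\neg J(x,y')\vee\neg Q_\tau(x',y)\vee\neg Q_{\tau'}(x',y')$, for $(\tau,\tau')\notin\mathrm{Ver}$.

**Lemma 5.** *If $\mathcal T$ tiles $\mathbb N^2$, then $\mathcal S(\mathcal T)$ is solvable on every nonempty set. If $\mathcal S(\mathcal T)$ is solvable on a set with more than $n$ elements, then $\mathcal T$ tiles $\{0,\dots,n\}^2$.*

*Proof.* Let $f$ tile $\mathbb N^2$. Arrange $\Delta$ as one chain if it is finite, and as a disjoint union of copies of $\mathbb N$ otherwise. Let $h(u)\in\mathbb N$ be the position of $u$ in its chain. Interpret $J$ as equality, $N(u,w)$ as "$u$ is the successor of $w$", and $Q_\tau(u,w)$ as $f(h(u),h(w))=\tau$. Then (T1)–(T7) hold.

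Conversely, take a solution on $\Delta$ with $|\Delta|>n$. By (T1) and (T2), there is an injection $\iota$ such that $J(u,\iota(u))$ for all $u$. By (T3) and (T4), there is a partial injection $\nu$, undefined at no more than one point, such that $N(\nu(w),w)$ on its domain.

The composition $\nu\circ\iota$ is a partial injection undefined at no more than one point. Its $n$-th iterate is therefore undefined at no more than $n$ points. Thus there are $u_0,\dots,u_n$ and $w_0,\dots,w_n$ such that $J(u_i,w_i)$ for $i\le n$ and $N(u_{i+1},w_i)$ for $i<n$. By (T5), choose $f(i,j)$ such that $Q_{f(i,j)}(u_i,w_j)$. By (T6) and (T7), the map $f$ is a tiling. ∎

For a class $\mathcal K$ of nonzero cardinals, let $\mathrm{Log}(\mathcal K)$ be the set of formulae valid in all games with $|\Delta|\in\mathcal K$. Call $\mathcal K$ *bounded* if it is a finite set of finite cardinals.

**Theorem 1.** *If $\mathcal K$ is not bounded, then $\mathrm{Log}(\mathcal K)$ is $\Pi^0_1$-hard and hence not recursively enumerable. Validity in finite games is $\Pi^0_1$-complete. Both lower bounds hold for formulae whose only $\mathsf W$-modality is $\mathsf W^{\{a,b\},c}_\varnothing$.*

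*Proof.* If $\mathcal T$ tiles $\mathbb N^2$, then $\varphi_{\mathcal S(\mathcal T)}$ is valid in all games by Lemmas 5 and 3. Otherwise, by Lemmas 5 and 4, there is a number $n$ such that every set with more than $n$ elements is the action set of a game that falsifies this formula. The game is finite if the set is. An unbounded class has a member larger than $n$, so both lower bounds follow.

For the upper bound, one can enumerate the finite games over the variables of a formula and evaluate the formula in each. ∎

In the game of Lemma 4, the senders' actions affect the truth of propositional variables. The next theorem shows that a limited supply of warnings is enough on its own.

**Theorem 2.** *Suppose that there are at least five agents. Validity in the games in which $a$ and $b$ are speakers is $\Pi^0_1$-hard, even for formulae in which every $\mathsf W$-modality has the sending coalition $\{a,b\}$.*

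*Proof.* Let $a'$ and $b'$ be two further agents. In $\varphi_{\mathcal S(\mathcal T)}$, replace $\mathsf H^a_a$ by $\mathsf H^{a'}_a$, replace $\mathsf H^b_a$ by $\mathsf H^{b'}_a$, and make $\{a',b',c\}$ the receiving coalition of $\mathsf S$.

If $\mathcal T$ tiles $\mathbb N^2$, then the new formula is valid in all games. Indeed, use the procedure from Lemma 3, and let $a'$ and $b'$ repeat the actions of $a$ and $b$.

Otherwise, take a finite set $\Delta$ with $|\Delta|\ge2^{|\mathcal R|}$ on which $\mathcal S(\mathcal T)$ is not solvable. Use the game from Lemma 4, with $a'$ and $b'$ in place of $a$ and $b$ in the truth conditions for $p_x$ and $p_y$. There are no variables $e_i$, so $a$ and $b$ are speakers. The new antecedent is true everywhere.

Suppose that a procedure ensures $\gamma_A$. Its response is a function $r:\Delta^2\to\Delta^3$. Every disjunct in the translation of (T5) contains $p_x\wedge p_y$. Hence every pair in $\Delta^2$ is played by $(a',b')$ in response to some warning. There are only $|\Delta|^2$ warnings, so this warning is unique. The action of $c$ is therefore a function of the actions of $a'$ and $b'$. Using this function in place of $r(u,w)$ in the proof of Lemma 4 gives a solution, which is a contradiction. ∎

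## 6 Second-Order Logic

We now use input symbols to quantify universally over structures. Second-order logic has its full semantics throughout. As usual, we may assume that sentences use only relation symbols and relation variables of positive arity. An *existential* sentence is a first-order sentence preceded by existential second-order quantifiers. It may contain free symbols. We say that it is *valid on* a set $\Delta$ if it is true in every structure with domain $\Delta$.

A *normal sentence* has the form $\exists h_1\dots\exists h_l\,\forall\bar y\,\theta$. Its free symbols and the symbols $h_j$ are function symbols of one arity $k\ge1$. Formula $\theta$ is a conjunction of disjunctions of literals of the forms $y=y'$ and $f(y_1,\dots,y_k)\ne y_0$.

**Lemma 6.** *From an existential sentence one can compute a normal sentence that is valid on one-element sets and is valid on exactly the same larger sets.*

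*Proof.* Add the disjunct $\forall y\forall y'(y=y')$ to the first-order part. Replace each free or quantified relation symbol $R$ by two function symbols, and each atom $R(\bar y)$ by $f_R(\bar y)=f'_R(\bar y)$. On a set with at least two elements, every relation arises in this way.

The remaining steps preserve validity on each set. Take a prenex form that begins with a universal quantifier, and introduce existentially quantified Skolem functions. Equalize the arities by repeating last arguments, and put the matrix in conjunctive normal form.

Next, remove terms from the original literals, innermost first. To do so, rewrite a disjunction $\xi(f(\bar y))$ as $f(\bar y)\ne y_0\vee\xi(y_0)$, where $y_0$ is a new universal variable. Finally, delete each literal $y\ne y'$ and substitute $y$ for $y'$ in its disjunction. ∎

A specification has only binary symbols. To represent functions of arity $k$, we let columns stand for elements and rows stand for $k$-tuples of elements.

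**Lemma 7.** *From an existential sentence $\Psi$ one can compute a specification $\mathcal S(\Psi)$ such that, for every nonempty set $\Delta$:*

1. *if $\Psi$ is valid on $\Delta$, then $\mathcal S(\Psi)$ is solvable on $\Delta$;*
2. *if $\Delta$ is infinite and $\mathcal S(\Psi)$ is solvable on $\Delta$, then $\Psi$ is valid on $\Delta$.*

*Proof.* By Lemma 6, assume that $\Psi$ is normal. The symbols are $P_1,\dots,P_k,U,V$, and a symbol $R_f$ for each function symbol $f$ of $\Psi$. The input symbols are the $P_i$ and those $R_f$ for which $f$ is free. Denote the corresponding input functions by $g_i$ and $g_f$, and let
$$\bar g(z)=(g_1(z),\dots,g_k(z)).$$

The first alternative contains the clause $\exists y\,R_f(x,y)$ for each $f$, and the clause $\exists y\,P_1(x,y)$ to make it nonempty. It also contains one clause for each disjunction of $\theta$. This clause keeps the equalities and replaces each literal $f(y_1,\dots,y_k)\ne y_0$ by
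$$\neg P_1(x,y_1)\vee\dots\vee\neg P_k(x,y_k)\vee\neg R_f(x,y_0),\tag{3}$$
with a separate row variable $x$ for each literal.

The second alternative consists of the clauses
$$\exists x\exists y\,U(x,y),\qquad\exists x\exists y\,V(x,y),\qquad\neg U(x,y)\vee\neg V(x,y'),$$
and, for each $i\le k$, the clause
$$\neg U(x,y)\vee\neg V(x',y')\vee\neg P_i(x,y_1)\vee\neg P_i(x',y_2)\vee y_1=y_2.$$

**Claim.** *An input has a solution satisfying the second alternative iff $\bar g$ is not injective.*

*Proof of Claim.* If $\bar g(z)=\bar g(z')$ and $z\ne z'$, interpret the input symbols as graphs, and let $U=\{(z,z)\}$ and $V=\{(z',z')\}$. Conversely, the first three clauses give a row $z$ that meets $U$ and a different row $z'$ that meets $V$. Since $P_i$ contains the graph of $g_i$, the remaining clauses give $g_i(z)=g_i(z')$ for all $i$. ⊠

*Part 1.* Consider any input. By the claim, we may assume that $\bar g$ is injective. For each free symbol $f$, we can then choose a function $f:\Delta^k\to\Delta$ with $f\circ\bar g=g_f$. Sentence $\Psi$ is true in the resulting structure, so choose witnesses $h_1,\dots,h_l$.

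Interpret $P_i$ as the graph of $g_i$, and each $R_f$ as the graph of $f\circ\bar g$. The existential clauses of the first alternative hold. If (3) is false under an assignment, then $\bar g(x)=(y_1,\dots,y_k)$ and $f(\bar g(x))=y_0$, so the literal that it replaces is false. Hence the other clauses of the first alternative hold as well.

*Part 2.* Consider any structure on $\Delta$. Since $\Delta$ is infinite, we can take an input in which $\bar g$ is a bijection onto $\Delta^k$ and $g_f=f\circ\bar g$ for each free $f$. By the claim, a solution for this input satisfies the first alternative.

For each quantified symbol $h$, choose $h(\bar w)$ so that $(\bar g^{-1}(\bar w),h(\bar w))\in R_h$. Now
$$(\bar g^{-1}(\bar w),f(\bar w))\in R_f$$
holds for all symbols $f$, whether free or quantified.

Suppose that some assignment to $\bar y$ falsifies a disjunction of $\theta$. For each literal $f(y_1,\dots,y_k)\ne y_0$ in it, give the corresponding row variable the value $\bar g^{-1}(y_1,\dots,y_k)$. This falsifies each formula (3), and hence the whole clause, which is a contradiction. Thus $\Psi$ is true in the structure. ∎

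The next lemma is a version of Hintikka's reduction [6]. We include the proof because we need the statements about sizes.

**Lemma 8.** *From a second-order sentence $\chi$ one can compute an existential sentence $\Psi$ with the following properties. If $\Psi$ is false in a structure, then $\chi$ is false in a structure that is no larger. If $\chi$ is false in a structure, then $\Psi$ is false in an infinite structure.*

*Proof.* Let $n$ bound the arities of the relation variables of $\chi$. Introduce a unary symbol $M$ and a $(j+1)$-ary symbol $\epsilon_j$ for $1\le j\le n$. Obtain a first-order sentence $\chi'$ as follows. Restrict the individual quantifiers of $\chi$ to $M$. Replace each $j$-ary relation variable $X$ by an unrestricted individual variable $z_X$, and each atom $X(\bar y)$ by $\epsilon_j(\bar y,z_X)$. Let $\Psi$ be
$$\exists X_1\dots\exists X_n\Big(\neg\exists y\,M(y)\ \vee\ \chi'\ \vee\ \bigvee_{j=1}^n\forall z\,\exists\bar y\in M^j\ \neg\big(X_j(\bar y)\leftrightarrow\epsilon_j(\bar y,z)\big)\Big).$$

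Sentence $\Psi$ is false exactly when $M$ is nonempty, every relation on $M$ of arity at most $n$ is represented by some element $z$, and $\chi'$ is false. In that case, $\chi$ is false in the substructure on $M$. Conversely, given a structure that falsifies $\chi$, take it as $M$ and add infinitely many new elements, enough to represent all these relations. ∎

**Theorem 3.** *For any finite set of at least three agents, validity in all games is many-one equivalent to validity in full second-order logic.*

*Proof.* Given $\chi$, compute $\Psi$ by Lemma 8, and then compute $\varphi_{\mathcal S(\Psi)}$. If $\chi$ is valid, then $\Psi$ is valid on every nonempty set. Hence $\varphi_{\mathcal S(\Psi)}$ is valid in all games by Lemmas 7 and 3. If $\chi$ is not valid, then $\Psi$ is not valid on some infinite set. Hence $\varphi_{\mathcal S(\Psi)}$ is false in some game by Lemmas 7 and 4.

For the converse reduction, represent a game by unary predicates for $I$, $\Delta$, and $\Omega$, binary predicates for the relations $\sim_i$, and predicates of arity $|\mathcal A|+2$ for $P$ and the relevant sets $\pi(p)$. Definition 1 is a first-order condition. Definition 3 translates each formula into a second-order one, with quantifiers over the graphs of $m$ and $r$ in item 4. The modal formula is valid iff the sentence "if this structure is a game, then the formula is true at all its plays" is valid. ∎

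**Corollary 1.** *Over the class of all games:*

1. *No system with a decidable set of axioms and computably specified rules is sound and complete, even if a rule may have infinitely many premises.*
2. *One can construct a formula that is valid iff the continuum hypothesis holds.*
3. *Some satisfiable formula is false at every play of every game with at most continuum many actions.*

*Proof.* The theorems of a system as in item 1 form the least set that contains the axioms and is closed under the rules. This set is definable in second-order arithmetic. Truth in second-order arithmetic reduces to second-order validity, and it is not so definable by Tarski's theorem.

For item 2, apply the reduction to a second-order sentence that is valid iff the continuum hypothesis holds [17].

For item 3, let $\chi$ say that the domain has at most continuum many elements, which is expressible in second-order logic [17]. Then $\neg\varphi_{\mathcal S(\Psi)}$ is satisfiable, because $\chi$ is not valid. It is false in games with at most continuum many actions by Lemmas 8, 7, and 3. ∎

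**Theorem 4.** *Validity in countable games is $\Pi^1_2$-complete.*

*Proof.* Consider a sentence $\forall X\exists Y\,\theta(X,Y)$ of second-order arithmetic, where $\theta$ is arithmetical. Use a relational vocabulary for arithmetic, with $X$ as an additional free symbol. Let $\Psi$ be an existential sentence saying that at least one of the following holds:

- some axiom of Robinson arithmetic fails;
- some proper subset of the domain contains zero and is closed under successor;
- $\exists Y\,\theta(X,Y)$.

Up to isomorphism, the structures that falsify $\Psi$ are the structures $(\mathbb N,X)$ in which $\exists Y\,\theta(X,Y)$ is false. By Lemmas 7, 3, and 4, the given sentence is true iff $\varphi_{\mathcal S(\Psi)}$ is valid in all countable games.

For the upper bound, a formula $\varphi$ fails in a countable game iff there are a game coded in $\mathbb N$ and a set of plays for each subformula such that these sets obey Definition 3 and the set for $\varphi$ omits a play. The existence of a suitable procedure is a $\Sigma^1_1$ condition. Thus obeying Definition 3 is a conjunction of $\Sigma^1_1$ and $\Pi^1_1$ conditions, and failure of validity is $\Sigma^1_2$. ∎

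## 7 Decidability

We now show that a game with finitely many actions can be replaced by a finite game of computable size. The difficulty is that a smaller game may give the sender less to communicate, and so may admit procedures that the original game lacks.

We avoid this with a random construction based on the extension properties of Fagin [5]. In the new game, every procedure can be converted into one that depends only on finitely many types. This step is similar in spirit to the use of canonical functions in Ramsey theory [4]. The converted procedure can then be used in the original game.

Fix a formula $\varphi$ and a game $G$ with a finite number $d$ of actions. Let $n=|\mathcal A|$, and let $\Sigma$ be the set of subformulae of $\varphi$. The *trace* of a play of $G$ is the set of formulae in $\Sigma$ that are true at it.

The *knower* of a modal formula is its subscript $E$. In any game, call $\mathsf K_E\psi$ *active* at a state $\alpha$ if it is true at the plays that start in $\alpha$. Call $\mathsf B^D_E\psi$ or $\mathsf W^{C,D}_E\psi$ *active* at $\alpha$ if a profile or procedure of the appropriate kind ensures $\neg\psi$ on $[\alpha]_E$. Activity depends only on $[\alpha]_E$. In $G$, fix one such profile or procedure, the *witness*, for each $\mathsf B$- or $\mathsf W$-formula of $\Sigma$ and each class of its knower on which it is active.

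**Definition 6.** For a state $\alpha$ of $G$ and a coalition $F$, the *label* $\ell_F(\alpha)$ records:

1. which formulae of $\Sigma$ with knower $F$ are active at $\alpha$, and the witnesses of the $\mathsf B$-formulae among them;
2. for each $\mathsf W^{C,D}_E\psi\in\Sigma$ that is active at $\alpha$ with witness $(m,r)$, the profile $m(\alpha)$ if $F=E\cup C$, and the function $r(\alpha,\cdot)$ if $F=E\cup D$;
3. if $F=\mathcal A$, all pairs $(\delta,Y)$ such that some play that starts in $[\alpha]_{\mathcal A}$ has profile $\delta$ and trace $Y$.

The label $\ell_F(\alpha)$ depends only on $[\alpha]_F$. All labels belong to a finite set $L$ computable from $\varphi$ and $d$. The *type* of $\alpha$ is the family $\mathrm{tp}(\alpha)=(\ell_F(\alpha))_{F\subseteq\mathcal A}$. Let $T$ be the set of types of states of $G$, so $|T|\le|L|^{2^n}$. For $t\in T$, write $t|_E$ for $(t_F)_{F\subseteq E}$.

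Put $k=n\big(d^n|L|^{2^{n+1}}+2\big)$. For a number $N$, a *tuple* is a function from a coalition to $\{1,\dots,N\}$.

**Lemma 9.** *There are a number $N$, computable from $\varphi$ and $d$, and a map $\ell$ from tuples to $L$ with the following properties.*

1. *The empty tuple has the label $\ell_\varnothing(\alpha)$, which does not depend on $\alpha$.*
2. *Let $i$ be an agent and $X\subseteq\{1,\dots,N\}$ a set of size at most $k$. Let $h$ assign labels to some tuples whose values lie in $X$ and whose domains omit $i$. Then there is $j\in\{1,\dots,N\}\setminus X$ such that $\ell(w\cup\{i\mapsto j\})=h(w)$ for all these tuples $w$.*

*Proof.* Label the nonempty tuples independently and uniformly at random. At most $K=(k+1)^n$ tuples have all their values in $X$. We may assume that $h$ is defined on all of them whose domain omits $i$.

For fixed $i$, $X$, and $h$, different numbers $j\notin X$ succeed independently, each with probability at least $|L|^{-K}$. Hence item 2 fails with probability at most
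$$n\,(N+1)^k\,|L|^K\big(1-|L|^{-K}\big)^{N-k}.$$
This bound tends to zero. Take the first $N>k$ for which it is less than one. ∎

For a tuple $v$ with domain $E$, let $\mathrm{tp}(v)=(\ell(v|_F))_{F\subseteq E}$.

**Lemma 10.** *Let $t\in T$ and $E\subseteq E'$. Every tuple with domain $E$ and type $t|_E$ extends to a tuple with domain $E'$ and type $t|_{E'}$. The new values can be chosen outside any given set of at most $k-n$ numbers.*

*Proof.* Add one agent $i$ at a time. If $v$ is the current tuple, apply Lemma 9 with $h(v|_F)=t_{F\cup\{i\}}$ for all subsets $F$ of its domain. The set $X$ consists of the values of $v$ and the numbers to be avoided. ∎

**Definition 7.** The game $G'$ has the same actions as $G$. Its states are the tuples $v$ with domain $\mathcal A$ and $\mathrm{tp}(v)\in T$. Let $v\sim_iv'$ if $v(i)=v'(i)$. The outcomes are the subsets of $\Sigma$. The plays are the triples $(v,\delta,Y)$ such that $(\delta,Y)$ is recorded in $\ell(v)$. A variable $p$ is true at such a play if $p\in Y$.

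Say that a play $(\alpha,\delta,\omega)$ of $G$ with trace $Y$ *matches* the play $(v,\delta,Y)$ of $G'$ if $\mathrm{tp}(v)=\mathrm{tp}(\alpha)$. By item 3 of Definition 6, every play of $G'$ matches a play of $G$. Also, a play of $G$ that starts in $\alpha$ has a match at every state of $G'$ of type $\mathrm{tp}(\alpha)$. In particular, $G'$ satisfies item 3 of Definition 1. By Lemma 10, applied to the empty tuple, every type in $T$ occurs in $G'$.

**Lemma 11.** *Let $(m,r)$ be a procedure from $C$ to $D$ in $G'$, where $C\cap D=\varnothing$. Let $v_0$ be a state, let $E$ be a coalition, and let*
$$T_0=\{t\in T\mid t|_E=\mathrm{tp}(v_0)|_E\}.$$
*There are functions $m^*$ and $r^*$ such that, for every $t\in T_0$, some state $v\sim_Ev_0$ of type $t$ satisfies*
$$m(v)=m^*(t|_{E\cup C})\quad\text{and}\quad r(v,\cdot)=r^*(t|_{E\cup D}).$$

*Proof.* Let $e=v_0|_E$. If a tuple with domain $E\cup C$ extends to a state, then $m$ has the same value on all such extensions. We regard this as the value of $m$ on the tuple. The same applies to $r$ and tuples with domain $E\cup D$.

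For each $\tau$ of the form $t|_{E\cup C}$ with $t\in T_0$, use Lemma 10 to choose a list of $d^n|T|$ extensions of $e$ of type $\tau$. Choose all entries of all lists in turn, each time giving the agents of $C\setminus E$ values that have not been used before. At most $nd^n|T|^2\le k-n$ values must be avoided. If $C\subseteq E$, then all entries equal $e$.

Each entry extends to a state by Lemma 10. Function $m$ has at most $d^n$ values, so it takes one value on at least $|T|$ entries of the list for $\tau$. Let $m^*(\tau)$ be this value. We can thus give each $t\in T_0$ its own entry $u_t$, so that
$$\mathrm{tp}(u_t)=t|_{E\cup C},\qquad m(u_t)=m^*(t|_{E\cup C}),$$
and $u_t(i)\ne u_{t'}(i)$ whenever $t\ne t'$ and $i\in C\setminus E$.

**Claim.** *For each $\rho$ of the form $t|_{E\cup D}$ with $t\in T_0$, there is an extension $w_\rho$ of $e$ to $E\cup D$ such that*
$$\mathrm{tp}(u_t\cup w_\rho)=t|_{E\cup C\cup D}\quad\text{for all }t\in T_0\text{ with }t|_{E\cup D}=\rho.$$

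*Proof of Claim.* Start with $w=e$ and add the agents of $D\setminus E$ one at a time. We keep the property that, for each such $t$, the type of $u_t\cup w$ is the corresponding restriction of $t$. To add agent $i$, we need a number $j$ such that
$$\ell\big((u_t\cup w)|_F\cup\{i\mapsto j\}\big)=t_{F\cup\{i\}}$$
for all these $t$ and all subsets $F$ of the domain of $u_t\cup w$.

These demands do not conflict. If $F$ meets $C\setminus E$, then the tuple $(u_t\cup w)|_F$ determines $t$. Otherwise, $F\cup\{i\}\subseteq E\cup D$, and the demanded label is $\rho_{F\cup\{i\}}$ for every such $t$. The tuples involved use at most $n|T|+n\le k$ values. Thus Lemma 9 supplies $j$. ⊠

By Lemma 10, for each $t\in T_0$ and $\rho=t|_{E\cup D}$, the tuple $u_t\cup w_\rho$ extends to a state $v$ of type $t$. Put $r^*(\rho)=r(w_\rho,\cdot)$. Then these states $v$ are as required. ∎

**Lemma 12.** *Matching plays satisfy the same formulae of $\Sigma$.*

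*Proof.* We use induction on the formula. The atomic and Boolean cases are immediate. Consider a modal formula $\mu$ with knower $E$ and argument $\psi$, and states $\alpha$ of $G$ and $v_0$ of $G'$ of the same type. By the induction hypothesis, it suffices to show that $\mu$ is active at $\alpha$ iff it is active at $v_0$. We use two facts.

(i) Every play that starts in $[v_0]_E$ matches a play that starts in a state $\beta$ with $\ell_E(\beta)=\ell_E(\alpha)$. This holds because all states in $[v_0]_E$ have the same restriction to $E$.

(ii) Every play that starts in $[\alpha]_E$ matches a play that starts in $[v_0]_E$. This follows from Lemma 10, applied to $v_0|_E$.

**Case I:** $\mu=\mathsf K_E\psi$. If $\mu$ is active at $\alpha$, then it is active at each state $\beta$ from (i). By the induction hypothesis, $\psi$ is then true at all plays that start in $[v_0]_E$. The converse follows from (ii) and the induction hypothesis.

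**Case II:** $\mu=\mathsf B^D_E\psi$. If $\mu$ is active at $\alpha$ with witness $s$, then it is active with the same witness at each state $\beta$ from (i). Hence $s$ ensures $\neg\psi$ on $[v_0]_E$. Conversely, by (ii), a profile that ensures $\neg\psi$ on $[v_0]_E$ also ensures it on $[\alpha]_E$.

**Case III:** $\mu=\mathsf W^{C,D}_E\psi$.

$(\Rightarrow)$ Let $\mu$ be active at $\alpha$. Each $v\in[v_0]_E$ has the type of a state of $G$ at which $\mu$ is active. Let $m'(v)$ and $r'(v,\cdot)$ be the objects recorded for $\mu$ in $\ell(v|_{E\cup C})$ and $\ell(v|_{E\cup D})$. Within $[v_0]_E$, they depend only on $v|_C$ and $v|_D$ respectively, so they define a procedure.

Consider a play that starts in $[v_0]_E$ and follows this procedure. By (i), it matches a play at a state $\beta$ where $\mu$ is active. By item 2 of Definition 6, the latter play follows the witness for $[\beta]_E$, so it falsifies $\psi$. The induction hypothesis shows that the former play does too.

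$(\Leftarrow)$ Let $(m,r)$ ensure $\neg\psi$ on $[v_0]_E$. Take $m^*$ and $r^*$ from Lemma 11. For $\beta\in[\alpha]_E$, put
$$m'(\beta)=m^*(\mathrm{tp}(\beta)|_{E\cup C}),\qquad r'(\beta,\cdot)=r^*(\mathrm{tp}(\beta)|_{E\cup D}).$$
Within $[\alpha]_E$, these depend only on $[\beta]_C$ and $[\beta]_D$ respectively, so they define a procedure.

Consider a play that starts in such a state $\beta$ and follows this procedure. By Lemma 11, it matches a play that starts in $[v_0]_E$ and follows $(m,r)$. The latter play falsifies $\psi$, and by the induction hypothesis so does the former. ∎

**Theorem 5.** *If a formula is true at a play of a game with $d$ actions, where $d$ is finite, then it is true at a play of a finite game with $d$ actions whose size has a bound computable from the formula and $d$. Hence validity in games with $d$ actions is decidable, uniformly in $d$.*

*Proof.* Every play of $G$ has a match in $G'$, so Lemma 12 applies. The game $G'$ has at most $N^n$ states and $2^{|\Sigma|}$ outcomes. To decide whether a formula is valid, examine all games within the bound for its negation. ∎

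**Theorem 6.** *For any finite set of at least three agents and any class $\mathcal K$ of nonzero cardinals, the following are equivalent:*

1. *$\mathrm{Log}(\mathcal K)$ is recursively axiomatizable;*
2. *$\mathrm{Log}(\mathcal K)$ is decidable;*
3. *$\mathcal K$ is a finite set of finite cardinals.*

*Proof.* Item 3 implies item 2 by Theorem 5. Item 2 implies item 1 by definition. Item 1 implies item 3 by Theorem 1. ∎

## 8 Conclusion

The duty to warn has a simple complete logic as long as the warning stays outside the game. Once the warning is an action in the game, three agents suffice to make validity as hard as in full second-order logic. Among restrictions on the number of actions, a finite bound is the only one that restores axiomatizability, and it also gives decidability.

Our lower bounds need two senders, one for the rows of the table and one for its columns. We leave open whether the logic over all games is axiomatizable when every sending coalition is a single agent.
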